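# DENSE SUPERVISION CAN FORCE EXPONENTIAL, HEAVY-TAILED NORMS IN SINGLE-UPDATE PRE-NORM LOOPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Looped language models trained with a loss at every loop can develop very large hidden states. The *readout blind spot* explains this by a missing signal: a normalized readout hides scale, so nothing stops it from drifting. This suggests that the scale can be removed at no cost. We show that no such guarantee holds in the model for which the blind spot was proved, a single token with one pre-norm residual update per loop. Our example is a counting language with fixed tied embeddings and a fixed readout gain. Under final-loop supervision it is solved optimally at unit norm. Under dense supervision, with a fixed number of loops and a large vocabulary, excess loss $\varepsilon$ requires norms of size $\varepsilon^{-\Theta(1/\varepsilon)}$. We prove this for every residual branch when the loss is worst-case over a fixed neighborhood of each embedding, and we find the sharp constant in the exponent. For linear branches we prove it without perturbations, and show that the mean token norm must also exceed the median by an exponential factor. A second unrestricted update per loop removes the obstruction, so the lower bounds do not extend to general deep stacks.

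## 1 INTRODUCTION

A looped language model applies one block repeatedly, so its depth can be chosen at inference time (Dehghani et al., 2019; Zhu et al., 2025). Early exits are usually trained by dense supervision, a cross-entropy (CE) loss at every loop. This asks two things of the shared block. It must turn a token into a prediction, and it must then leave that prediction alone. *How much residual scale does it take to do both?*

Anonymous (2026) identify the readout blind spot and analyze it for the map $F(H)=H+b(\mathrm{Norm}(H))$. Each exit's loss gives no gradient on scale, and, while scale is nondecreasing, later losses give a gradient that decays inversely with it. They present exit training and scale control as independent objectives. Two of their measurements, however, are not explained by a missing gradient. With the same normalized readout, their 44M model reaches a mean norm of 39,207 under per-loop CE but only 5,674 under final-loop CE. And in their small models the mean norm is 12–21 times the median under per-loop CE, while the two nearly agree under final-loop CE (their Tables 1 and 12).

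We show that for this same map, dense supervision can *require* both effects. Their analysis therefore cannot be strengthened into a general theorem that scale control is free.

**Observation 1.1** (Forced scale, informal). *With fixed tied embeddings and a fixed readout gain, an accurate prediction of a token looks like that token as an input. A single pre-norm update therefore starts to predict the token after it. The earlier prediction survives only if its norm is much larger than the norm the next token receives. These ratios multiply along the language.*

Our contributions, all for the counting language of Section 2, are:

1. **A sharp lower bound for every branch.** For single-update loops whose exits tolerate small input perturbations, we determine the logarithm of the required norm up to a factor $1+o(1)$. Every model that attains it has asymptotically log-uniform token scales (Section 3).
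2. **The same law without perturbations.** For linear branches we prove matching exponential bounds for the ordinary loss, with no restriction on the weights. They persist when a low-dimensional side channel knows the loop index (Section 4).
3. **Limits on scale control.** We compute the cost of a norm penalty, show that clamping can miss necessary scale, and show two architectural changes that escape the bound (Section 5).

**Table 1: The required norm depends on which exits are supervised.** Norm needed for error $\varepsilon\to0$, with the loop count and perturbation radius $\rho$ fixed and the vocabulary large. Errors are defined in Section 2.

| Loop | Inputs | Loss | Norm needed |
|---|---|---|---|
| One update, any branch | Perturbed | Final-loop | at most $1$ |
| **One update, any branch** | Perturbed | Per-loop | $\varepsilon^{-(1+o(1))\rho^2/(2\varepsilon)}$ |
| One update, linear branch | Exact | Final-loop | at most $1$ |
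| **One update, linear branch** | Exact | Per-loop | $\varepsilon^{-\Theta(1/\varepsilon)}$ |
| Any block, reset to the embedding scale | Perturbed | Per-loop | unattainable |
| One update, reset to a larger scale | Perturbed | Per-loop | $O(\varepsilon^{-1/2})$ |
| Two updates | Perturbed | Per-loop | at most $2$ |

## 2 MECHANISM: A PREDICTION MUST OUTWEIGH ITS SUCCESSOR

Norms are Euclidean and embeddings have norm one, so scale is measured relative to the embedding. Let $d\ge4$ be even and $n=2d$. The vocabulary is $\mathbb Z_n$. The embeddings $e_0,\dots,e_{d-1}$ are the standard basis of $\mathbb R^d$, and $e_{x+d}=-e_x$. In the *counting language*, the current token $x$ is uniform and the next token is $x+1$.

The model runs for $K\ge2$ loops:

$$H_{k+1}=F(H_k)=H_k+b(u_k),\qquad s_k=\|H_k\|,\qquad u_k=H_k/s_k. \tag{1}$$

This is the map in Lemma 2 and Proposition 3 of Anonymous (2026). The *branch* $b$ is any function from the unit sphere to $\mathbb R^d$. We consider only models whose states are nonzero, so that every exit is defined.

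**Definition 1** (Exit error and token scale). For $0<\rho\le1/4$, the inputs for token $x$ form the cap $C_x=\{u:\|u\|=1,\ \|u-e_x\|<\rho\}$. For $\rho=0$, let $C_x=\{e_x\}$. Define

$$\delta_x^2=\sup_{H_0\in C_x}\sum_{k=1}^K\|u_k-e_{x+1}\|^2,\qquad \mathcal E_\rho=\frac1n\sum_x\delta_x^2,\qquad m_x=\inf_{H_0\in C_x}s_1 .$$

We call $\mathcal E_\rho$ the *exit error* and $m_x$ the *token scale*. The *final-loop error* keeps only the term $k=K$. The *peak norm* $R$ is the supremum of $s_k$ over tokens, inputs, and $1\le k\le K$.

The readout is normalized and tied. Its logits are $\beta\langle u_k,e_z\rangle$ for $z\in\mathbb Z_n$, with a fixed gain $\beta>0$. Let $\ell_y(u)$ be the resulting CE for target $y$.

**Lemma 1** (Loss: exit error measures excess cross-entropy). For every unit vector $u$,

$$(1-\kappa)\frac\beta2\|u-e_y\|^2\le\ell_y(u)-\ell_y(e_y)\le\frac\beta2\|u-e_y\|^2,\qquad \kappa=\frac{\sinh\beta}{\cosh\beta+d-1}\le\frac{e^\beta}{2d}.$$

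Thus the per-loop CE, averaged over exits and maximized over each cap, exceeds the best value this readout allows by $\frac{\beta}{2K}\mathcal E_\rho$, up to a factor in $[1-\kappa,1]$. We work with $\mathcal E_\rho$ from here on.

**Lemma 2** (Descent: accurate exits make token scales fall). Let $\rho>0$. If $\delta_x<\rho$ and $\delta_{x+1}<\rho$, then

$$m_x\ge1,\qquad m_{x+1}\le8K^{-3/2}\delta_x\,m_x<m_x .$$

The source of the lemma is the identity

$$H_{k+1}=(s_k-1)u_k+F(u_k). \tag{2}$$

An accurate exit $u_k$ is itself an input for token $x+1$. So $F(u_k)$ points toward $e_{x+2}$ and has norm at least $m_{x+1}$, and every later loop adds such a vector. Proof details are in Appendix A.

## 3 PER-LOOP CROSS-ENTROPY FORCES EXPONENTIAL NORMS

The language itself needs no norm growth.

**Proposition 3** (Final-loop supervision needs no scale). For every $\rho>0$, a smooth branch has zero final-loop error and $R=1$. For $\rho=0$, a linear branch does.

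Under dense supervision, Lemma 2 makes the scale fall along every run of accurate tokens. It can rise again only near an inaccurate token. A small error allows few such tokens, so the runs must be long.

**Theorem 4** (The price of dense supervision for any branch). Let $0<\rho\le1/4$ and $\varepsilon>0$, and put

$$\alpha=\frac{\varepsilon}{\rho^2},\qquad \Lambda=\frac1{2\alpha}\log\frac{K^3}{\varepsilon}.$$

**(a)** Suppose a loop (1) has $\mathcal E_\rho\le\varepsilon$. If at least a fraction $p>3\alpha$ of tokens have $m_x\in[t_1,t_2]$, then

$$\log\frac{t_2}{\max(t_1,1)}\ \ge\ \frac{p-3\alpha}{2\alpha}\,\log\frac{(p-3\alpha)K^3}{64\,\varepsilon}. \tag{3}$$

In (b) and (c), the parameters $d,K,\rho,\varepsilon$ vary in any way with $\alpha\to0$ and $\alpha d\to\infty$.

**(b)** The infimum of $\log R$ over branches with $\mathcal E_\rho\le\varepsilon$ is $(1+o(1))\Lambda$. Smooth branches attain this rate.

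**(c)** For any branches with $\mathcal E_\rho\le\varepsilon$ and $\log R\le(1+o(1))\Lambda$, the distribution of $(\log m_x)/\Lambda$ over tokens converges to the uniform distribution on $[0,1]$.

The bound matters at moderate errors. With $K=4$ and $\rho=1/4$, our construction reaches error $0.07$ with $R\le800$. By (3) with $p=1$, error $1/160$ requires $R\ge112^{3.5}>10^7$.

Because (b) is uniform in $K$, it also gives the effect of training with more loops. Doubling $K$ at the same exit error adds $\frac{3}{2\alpha}\log2$ to $\Lambda$. The proofs are in Appendix A.

## 4 THE SAME LAW FOR LINEAR BRANCHES

Perturbations are needed in Theorem 4 because an arbitrary function can distinguish an embedding from a prediction arbitrarily close to it. We now take $\rho=0$ and restrict the architecture instead. The token scale $m_x$ is then the actual first-loop norm.

**Definition 2** (Linear loop with a side channel). A linear loop with a side channel of dimension $r$ has

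$$H_0=e_x,\qquad H_{k+1}=H_k+Wu_k+g_k(x),$$

where $W$ is any matrix and the $g_k(x)$ are any vectors in one subspace $\mathcal G$ of dimension at most $r$.

The case $r=0$ is a linear branch, such as causal attention at the first position. The side channel may depend on the token and the loop index. It covers subsequent bias-free MLP sublayers with $r$ hidden units in total, and loop-specific adapters of total rank $r$.

**Theorem 5** (Exponential norms and heavy tails without perturbations). There is an absolute constant $c>0$ such that the following holds whenever $\varepsilon>0$ and $\omega=\varepsilon+r/d\le c$.

**(a)** Every linear loop with a side channel of dimension $r$ and $\mathcal E_0\le\varepsilon$ satisfies

$$\operatorname{median}_x m_x\ge\varepsilon^{-c/\omega},\qquad \frac{\operatorname{mean}_x m_x}{\operatorname{median}_x m_x}\ge\frac14\,\varepsilon^{-c/\omega}.$$

**(b)** If $d\ge8K/\varepsilon$, some such loop has $\mathcal E_0\le\varepsilon$ and $R\le2(32K^3/\varepsilon)^{8K/\omega}$.

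For fixed $K$ and $d\ge 8K/\varepsilon$, the optimal peak norm therefore obeys

$$\log R=\Theta\!\left(\frac{\log(1/\varepsilon)}{\varepsilon+r/d}\right).$$

Part (a) uses only the first two exits. The difficulty is that $W$ may be enormous, so a tiny error in one exit can cancel the whole of the next update. A token-by-token argument like Lemma 2 is then unavailable. We show by counting dimensions that, at each scale, only $O(\omega d)$ tokens can benefit from such cancellation. The proof is in Appendix B.

## 5 CONSEQUENCES FOR SCALE CONTROL

**Norm penalty.** Anonymous (2026) add a multiple of $P=\frac1K\sum_k\mathbb E_x\,s_k^2$ to the loss. We evaluate $P$ at $H_0=e_x$. By Proposition 3, the final-loop error plus $\lambda P$ can be made at most $\lambda$. Under dense supervision the cost vanishes far more slowly.

**Corollary 6** (A weak penalty has a large cost). Fix $K$ and $\rho>0$. Let $\lambda\to0$, with $L=\log(1/\lambda)$ and $d\ge L$. Over all branches in (1),

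$$\inf_b\,(\mathcal E_\rho+\lambda P)=(1+o(1))\,\rho^2\,\frac{\log L}{L}.$$

**Clamping the scale.** Their clamp rescales each later state to its first-loop norm, and they note that it tests only scale added after loop 1. This caveat can be decisive. For the linear branch in Theorem 5(b) with $r=0$, clamping changes the error by at most $\varepsilon/2$ and leaves it at most $\varepsilon$. Yet every linear branch with that error has exponentially large norms.

**Changing the recurrence.** The obstruction disappears if something other than the single branch sets or senses the scale.

**Proposition 7** (Which changes escape the bound). Let $0<\rho\le1/4$.

**(a)** If the state is reset to the embedding scale, so that $H_{k+1}=\Phi(u_k)$, then $\mathcal E_\rho\ge\rho^2$ for every block $\Phi$ of any depth.

**(b)** If it is reset to a scale $\Gamma>4K/\rho$, so that $H_{k+1}=F(\Gamma u_k)$ for $k\ge1$, then a smooth branch has $\mathcal E_\rho\le16K^3/\Gamma^2$ and $R\le\Gamma+2$.

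**(c)** With two pre-norm updates per loop and no reset, smooth branches achieve $\mathcal E_\rho=0$ with every norm at most $2$.

Inter-loop normalization thus helps here by giving later loops a different scale from the embedding. Proofs for this section are in Appendix C.

## 6 RELATED WORK

**The blind spot.** The closest work is Anonymous (2026), whose model we use. Sharma & Vu (2026) also report the blind spot and the heavy tails. That a normalized readout removes the radial gradient is shown by Kanavalau et al. (2026). These results concern derivatives at a given model. Ours concern every model in a class that reaches a given loss, however it was trained.

**Residual scale and normalization.** That a large norm slows a pre-norm state is well known (Sun et al., 2025; Karagodin et al., 2025). Heimersheim & Turner (2023) suggest that networks grow their residual stream because outweighing a vector is easier than cancelling it. Our constructions use this idea, and our lower bounds give a setting in which cancellation provably cannot replace it. Guo et al. (2024) attribute residual peaks to optimizer dynamics. Hahn & Rofin (2024) prove that sensitive functions require large weights or large normalization factors. In our example the function is easy, and the cost comes from holding it across exits.

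**Limits of shared blocks.** Xu & Sato (2025) motivate timestep encodings through approximation rates, and Labovich (2026) studies the input dependence of fixed points. Our question is instead how much norm a given per-loop loss requires. Linear maps on frozen embeddings are a standard model of bigram memory (Bietti et al., 2023). Cutting a cycle into long runs with a small exceptional set is a finite form of the Rokhlin tower (Halmos, 1956).

## 7 LIMITATIONS

The exponential bounds concern one language, a single token, exact normalization, and fixed tied embeddings with a fixed gain. They do not cover learned embeddings, raw readouts, or attention over a context. Proposition 7(c) shows that they fail for general stacks, so we do not prove that this mechanism causes the norms measured in deep models. In Theorem 4 the log-uniform law concerns the smallest norm over each cap, while Theorem 5 concerns actual norms. The constant $c$ is very small and we have not optimized it. We make no claim about which models gradient descent finds.

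## 8 CONCLUSION

In the single-update model of the readout blind spot, exit training and scale control can conflict at an exponential rate. On the counting language with a fixed tied readout, a loss on the last exit needs no growth, while a small loss on every exit needs large and widely spread token scales. A proof that scale control is free must therefore use more of the architecture or the data than this model retains. Embedding tying is one of the recipe differences that Anonymous (2026) leave unisolated, and our results make it a natural one to test.

## A PROOF DETAILS FOR SECTIONS 2 AND 3

We use two elementary facts. For a unit vector $e$, a scalar $\sigma>0$, and $H\ne0$,

$$\Big\|\frac H{\|H\|}-e\Big\|\le\frac{2\|H-\sigma e\|}{\sigma}. \tag{4}$$

Also, affine maps prescribed on finitely many disjoint compact subsets of the sphere extend to a smooth branch, by a partition of unity. The closed caps are disjoint.

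**Loss lemma.** We have $\ell_y(u)=\log Z(u)-\beta\langle u,e_y\rangle$, where $Z(u)=\sum_{i<d}2\cosh(\beta\langle u,e_i\rangle)$. The function $t\mapsto\cosh(\beta\sqrt t)$ is convex, so $Z(u)\le Z(e_y)$ on the sphere. Since $1-\langle u,e_y\rangle=\frac12\|u-e_y\|^2$, this gives the upper bound. The function $\ell_y$ is convex on $\mathbb R^d$ and $\nabla\ell_y(e_y)=-\beta(1-\kappa)e_y$. Its tangent plane at $e_y$ gives the lower bound, which proves Lemma 1.

**Descent lemma.** Fix $H_0\in C_x$, and write $e=e_{x+1}$ and $e'=e_{x+2}$. These vectors are orthonormal. Since $\delta_x<\rho$, each of $u_1,\dots,u_K$ lies in $C_{x+1}$. Since $\delta_{x+1}<\rho$, we have $F(u_k)=t_kv_k$ with $v_k\in C_{x+2}$, $t_k>0$, and $t_k\ge m_{x+1}$. By (2),

$$H_{k+1}=(s_k-1)u_k+t_kv_k\qquad(1\le k<K). \tag{5}$$

On $C_{x+1}$ we have $\langle u,e\rangle\ge\frac{31}{32}$ and $|\langle u,e'\rangle|\le\|u-e\|\le\frac14$. The same holds on $C_{x+2}$ with $e$ and $e'$ exchanged. Hence $\phi(H)=\langle H,e-e'\rangle$ lies in $[\frac{23}{32},\frac54]$ on $C_{x+1}$ and is negative on $C_{x+2}$. Applying $\phi$ to (5) gives

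$$0<\phi(H_{k+1})<(s_k-1)\phi(u_k)<\phi(H_k).$$

Therefore $s_1>1$, and $s_k\le\frac{40}{23}s_1$ for $1\le k\le K$.

Let $q_k=\langle u_k,e'\rangle/\langle u_k,e\rangle$, so that $|q_k|\le\frac{32}{31}\|u_k-e\|\le\frac8{31}$. The vector $e'-q_ke$ is orthogonal to $u_k$. Its inner product with (5) is

$$\langle H_{k+1},e\rangle\,(q_{k+1}-q_k)=t_k\langle v_k,e'-q_ke\rangle\ge\Big(\frac{31}{32}-\frac2{31}\Big)t_k\ge0.9\,m_{x+1}.$$

Thus $q_{k+1}-q_k\ge\Delta$, where $\Delta=0.5175\,m_{x+1}/s_1$. It follows that

$$\Big(\frac{32}{31}\Big)^2\delta_x^2\ge\sum_{k=1}^Kq_k^2\ge\frac1K\sum_{j<k}(q_k-q_j)^2\ge\Delta^2\,\frac{K(K^2-1)}{12}\ge\frac{\Delta^2K^3}{16}.$$

This gives $m_{x+1}\le8K^{-3/2}\delta_x s_1$. Taking the infimum over $H_0$ and noting that $8K^{-3/2}\rho<1$ proves Lemma 2.

**Final-loop constructions.** For $\rho>0$, choose distinct unit vectors $w_{x,k}$, for all $x$ and $1\le k<K$, outside the closed caps. Put $w_{x,K}=e_{x+1}$. Set $b(u)=w_{x,1}-u$ on $C_x$, and $b(w_{x,k})=w_{x,k+1}-w_{x,k}$ for $k<K$. Then $H_k=w_{x,k}$.

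For $\rho=0$, let $T$ be the orthogonal matrix with $Te_x=e_{x+1}$. Its characteristic polynomial is $z^d+1$ and $d$ is even, so $T\in SO(d)$. Hence $T=O^K$ for some orthogonal $O$. The branch $b(u)=(O-I)u$ gives $H_k=O^ke_x$, which proves Proposition 3.

**Window bound.** Call $x$ *bad* if $\delta_x\ge\rho$. There are at most $\alpha n$ bad tokens. Let $G$ be the set of $x$ such that neither $x$ nor $x+1$ is bad. It omits at most $2\alpha n$ tokens. By Lemma 2 the scale strictly decreases from $x$ to $x+1$ for $x\in G$, so $G$ is not the whole cycle. If a maximal arc of $G$ ends at $x$, then $x+2$ is bad. So $G$ has at most $\alpha n$ maximal arcs.

Put $\bar t_1=\max(t_1,1)$. At least $(p-2\alpha)n$ tokens of $G$ have $m_x\in[\bar t_1,t_2]$. In particular $t_2\ge\bar t_1$, so we may assume that the right side of (3) is positive. Within each arc these tokens are consecutive. Remove the last of them from each arc, leaving a set $X$ of size $N\ge(p-3\alpha)n$. Telescoping, Lemma 2, and Jensen's inequality give

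$$\alpha n\log\frac{t_2}{\bar t_1}\ge\sum_{x\in X}\log\frac{m_x}{m_{x+1}}\ge\frac12\sum_{x\in X}\log\frac{K^3}{64\delta_x^2}\ge\frac N2\log\frac{NK^3}{64\,\varepsilon n}.$$

Substituting the lower bound on $N$ proves Theorem 4(a).

**Tower construction.** Fix an integer $h\ge1$. Call $x$ a *base token* if its residue in $\{0,\dots,d-1\}$ is a multiple of $h$. The fraction of base tokens is $\pi=\lceil d/h\rceil/d\le1/h+1/d$. The *height* $j(x)\le h-1$ is the least $j\ge0$ for which $x+j$ is a base token.

Let $Q>4K/\rho$ and $0<\gamma\le1/8$. Choose a unit vector $w_y$ at distance $(1+\gamma)\rho$ from each $e_y$. These vectors are distinct and lie outside the closed caps. Prescribe

$$b(u)=\begin{cases}Q^{j(x)}e_{x+1}-u,&u\in C_x,\ j(x)\ge1,\\ w_{x+1}-u,&u\in C_x,\ j(x)=0,\\ Q^he_y-u,&u=w_y,\end{cases}$$

and extend smoothly.

A non-base token has $H_1=\sigma e_{x+1}$ with $\sigma=Q^{j(x)}$. A base token has $H_1=w_{x+1}$ and $H_2=\sigma e_{x+1}$ with $\sigma=Q^h$. In both cases $\|b\|\le2\sigma/Q$ on $C_{x+1}$. By induction and (4), each later loop moves the state by at most $2\sigma/Q$, and each later direction stays within $4K/Q<\rho$ of $e_{x+1}$. Hence

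$$\mathcal E_\rho\le(1+\gamma)^2\rho^2\pi+\frac{16K^3}{Q^2},\qquad R\le2Q^h. \tag{6}$$

The numerical example in Section 3 takes $h=1$, $Q=400$, and $\gamma=10^{-3}$.

**Sharp rate and limit law.** Fix $\gamma$ and choose

$$h=\Big\lceil\frac{(1+\gamma)^2}{(1-2\gamma)\alpha}\Big\rceil,\qquad Q=4\sqrt{\frac{K^3}{\gamma\varepsilon}}.$$

Then $Q>4K/\rho$ once $\alpha\le1$. Since $\alpha d\to\infty$, eventually $(1+\gamma)^2\rho^2/d\le\gamma\varepsilon$. So (6) gives $\mathcal E_\rho\le\varepsilon$ and

$$\log R\le\Big(\frac{(1+\gamma)^2}{1-2\gamma}+o(1)\Big)\Lambda.$$

As $\gamma$ is arbitrary, this is the upper bound in Theorem 4(b).

For fixed $p>0$, the right side of (3) is $(p-o(1))\Lambda$, because $\varepsilon\le\alpha/16\to0$. The window $[0,R]$ gives the lower bound in (b).

For (c), fix $t\in(0,1)$. The windows $[0,e^{t\Lambda}]$ and $[e^{t\Lambda},R]$ hold at most fractions $t+o(1)$ and $1-t+o(1)$ of the tokens. Together they hold all tokens, so the first fraction tends to $t$. This proves Theorem 4.

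## B PROOF DETAILS FOR SECTION 4

**Notation.** We first treat the tokens $0,\dots,d-1$, for which $\sum_x\delta_x^2\le2\varepsilon d$. The other half is identical after negating the basis. Write $x^+=(x+1)\bmod d$, so that $Te_x=\pm e_{x^+}$. Let $P_J$ project onto the coordinates in a set $J$.

Write the first two states of token $x$ as $H_1=m_xv_x$ and $H_2=m'_xv'_x$, with $v_x,v'_x$ unit vectors. Define matrices by

$$Ve_x=v_x,\qquad Me_x=m_xe_x,\qquad E=T^{-1}V-I.$$

Then $\|Ee_x\|\le\delta_x$, so $\|E\|_F^2\le2\varepsilon d$. The first loop gives $(I+W-VM)e_x=-g_0(x)$, so the range of $I+W-VM$ lies in $\mathcal G$. The second loop therefore gives

$$m'_xv'_x=(m_x-1)v_x+VMv_x+\tilde g_x,\qquad\tilde g_x\in\mathcal G. \tag{7}$$

Call $x$ *$\eta$-good* if $\delta_x\le\eta$ and rows $x$ and $x^+$ of $E$ have norm at most $\eta$. At most $6\varepsilon d/\eta^2$ tokens are not $\eta$-good. Put $D=2\varepsilon d+r\le2\omega d$.

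**Lemma 8** (Few tokens avoid descent at any one scale). Let $0<\eta\le1/100$ and $t\ge1$.

**(a)** At most $16D$ $\eta$-good tokens have $m_x\le t$ and $m_{x^+}\ge50\eta t$.

**(b)** At most $16D$ $\eta$-good tokens have $m_x\le1/2$.

*Proof.* Suppose either claim fails, and take $t=1$ in case (b). Keep the offending tokens of the more common parity. Since $d$ is even, this gives a set $J$ with $|J|>8D$ that is disjoint from $J^+=\{x^+:x\in J\}$.

For $x\in J$ put

$$\tau_x=\max(t,m'_x),\qquad \mu_x=\frac{m'_x-m_x+1}{\tau_x}.$$

Since $|m_x-1|\le t\le\tau_x$, we have

$$|\mu_x|\le2,\qquad|\mu_x|+t/\tau_x\ge1. \tag{8}$$

The second inequality is immediate if $\tau_x=t$, and otherwise $\mu_x=1-(m_x-1)/\tau_x$. Both $T^{-1}v_x$ and $T^{-1}v'_x$ are within $\eta$ of $e_x$. So (7) yields

$$\frac{T^{-1}(VMv_x+\tilde g_x)}{\tau_x}=\mu_xe_x+\nu_x,\qquad\|\nu_x\|\le2\eta. \tag{9}$$

For $\xi\in\mathbb R^J$ define the following vectors, each linear in $\xi$:

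$$a=\sum_{x\in J}\frac{\xi_x}{\tau_x}e_x,\qquad y=Va,\qquad z=My,\qquad f=\sum_{x\in J}\xi_x\mu_xe_x .$$

A matrix $A$ has at most $\|A\|_F^2/\theta^2$ singular values above $\theta$. So that many homogeneous linear equations on $w$ suffice to ensure $\|Aw\|\le\theta\|w\|$. With $\theta=4\eta\le0.04$, we impose five conditions on $\xi$:

1. $\sum_x\xi_x\tilde g_x/\tau_x=0$, using at most $r$ equations.
2. $\|Ez\|\le\|z\|/2$, using at most $8\varepsilon d$ equations.
3. $\|\sum_x\xi_x\nu_x\|\le\theta\|\xi\|$, using at most $|J|/4$ equations.
4. $\|Ea\|\le\theta\|a\|$, using at most $|J|/16$ equations, since $\|EP_J\|_F^2\le\eta^2|J|$.
5. $\|P_{J\cup J^+}Ez\|\le\theta\|z\|$, using at most $|J|/8$ equations, since $\|P_{J\cup J^+}E\|_F^2\le2\eta^2|J|$.

The total is at most $4D+\frac7{16}|J|<|J|$, so some unit vector $\xi$ meets all five.

Summing (9) with weights $\xi_x$ and using condition 1 gives

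$$z+Ez=f+\sum_x\xi_x\nu_x .$$

Conditions 2 and 3 and (8) give $\|z\|\le2(2+\theta)\le5$. Condition 5 then gives $\|P_{J\cup J^+}z-f\|\le6\theta$. Since $f$ is supported on $J$,

$$\|P_{J^+}z\|\le6\theta=24\eta,\qquad\|f\|\le\|P_Jz\|+6\theta. \tag{10}$$

Next, $y=Ta+TEa$, and $Ta$ is supported on $J^+$. By condition 4,

$$\|P_Jy\|\le\theta\|a\|,\qquad\|P_{J^+}y\|\ge(1-\theta)\|a\|.$$

On $J$ we have $m_x\le t$, and $t\|a\|\le1$. Hence $\|P_Jz\|\le\theta$, and (10) gives $\|f\|\le7\theta\le0.28$.

In case (b), every $\mu_x\ge(m'_x+\frac12)/\max(1,m'_x)\ge\frac12$. So $\|f\|\ge\frac12$, a contradiction.

In case (a), (8) gives $1\le\|f\|+t\|a\|$, so $t\|a\|\ge0.72$. Then

$$\|P_{J^+}z\|\ge50\eta t\,(1-\theta)\|a\|\ge50\eta\cdot0.96\cdot0.72>24\eta,$$

which contradicts (10). ∎

**Counting tokens by scale.** All implied constants below are absolute. Only $O(D)$ tokens are not $\frac1{100}$-good, so Lemma 8 with $\eta=\frac1{100}$ has two consequences.

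First, for each $t\ge1$, only $O(D)$ tokens have $m_x\le t<m_{x^+}$. Because $x\mapsto x^+$ is a permutation, equally many have $m_{x^+}\le t<m_x$.

Second, only $O(D)$ tokens have $m_x\le1$. By part (a), all but $O(D)$ of them have $m_{x^+}<\frac12$, and part (b) bounds the number of such successors.

Now assume $\varepsilon\le1/16$, and put $\zeta=\varepsilon^{1/4}$ and $\eta=\zeta/50$. Only $O(\sqrt\varepsilon\,d)$ tokens in total are not $\eta$-good. Consider an $\eta$-good token with $m_x\in(t,t/\zeta]$, where $t\ge1$. Either $m_{x^+}\le t$, or Lemma 8(a) counts it at scale $t/\zeta$. So each such interval holds $O(D)$ $\eta$-good tokens.

Let $t_2\ge\bar t_1=\max(t_1,1)$. The part of $[t_1,t_2]$ above $1$ is covered by at most $2+\log(t_2/\bar t_1)/\log(1/\zeta)$ such intervals. Adding the two halves of the vocabulary, we obtain, for an absolute constant $C$,

$$\Pr_x\big[m_x\in[t_1,t_2]\big]\le C(\sqrt\varepsilon+\omega)+C\omega\,\frac{\log(t_2/\bar t_1)}{\log(1/\varepsilon)}. \tag{11}$$

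Choose $c\le\min(\frac1{16},\frac1{8C})$ with $C(\sqrt c+c)\le\frac18$. By (11), any such window holding at least a quarter of the tokens has $t_2/\bar t_1\ge\varepsilon^{-c/\omega}$.

The window $[0,\max(\mathrm{median},1)]$ holds at least half the tokens, which gives the bound on the median. By Markov's inequality, the window $[\mathrm{median},\,4\cdot\mathrm{mean}]$ holds at least a quarter, which gives the bound on the ratio. This proves Theorem 5(a).

**Linear tower.** Use the base tokens and heights of Appendix A, with $Q=\sqrt{32K^3/\varepsilon}\ge8K$. Set

$$We_y=Q^{j(y)}e_{y+1}-e_y\ \text{ if }j(y)\ge1,\qquad We_y=0\ \text{ if }j(y)=0.$$

This is consistent with $e_{y+d}=-e_y$. The subspace $Y_j=\operatorname{span}\{e_y:j(y)<j\}$ is invariant under $W$. On it, $W$ is a weighted shift minus a projection, and has norm at most $Q^{j-1}+1\le2Q^{j-1}$.

For a token of height $j\ge1$, put $g_k(x)=0$. Then $H_1=Q^je_{x+1}\in Y_j$, and each later update has norm at most $2Q^{j-1}$. By (4), every exit is within $4K/Q$ of $e_{x+1}$. So $\delta_x^2\le16K^3/Q^2=\varepsilon/2$, and all its norms are at most $2Q^j$. There are two cases for the base tokens.

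If $r\le\varepsilon d$, use no side channel and take $h=\lceil8K/\varepsilon\rceil$. Base tokens do not move, and they contribute $2K\pi\le\varepsilon/2$ to the error. Here $R\le2Q^{h-1}$ and $h-1\le16K/\omega$.

If $r>\varepsilon d$, take $h=\lceil d/r\rceil\le4/\omega$. For base tokens put $g_0(x)=Q^he_{x+1}$ and $g_k(x)=0$ for $k\ge1$. These vectors span at most $\lceil d/h\rceil\le r$ dimensions. Since $\|W\|\le2Q^{h-1}$, we get $\|H_k-Q^he_{x+1}\|\le2kQ^{h-1}$. So again $\delta_x^2\le\varepsilon/2$, and $R\le2Q^h$.

Both cases satisfy the bounds in Theorem 5(b).

## C PROOF DETAILS FOR SECTION 5

**Norm penalty.** For fixed $a>0$, let $\varepsilon_a=a\rho^2(\log L)/L$. The corresponding parameters in Theorem 4 satisfy $\alpha\to0$, $\alpha d\to\infty$, and $\Lambda=(1+o(1))L/(2a)$.

If $a>1$, Theorem 4(b) gives a branch with $\mathcal E_\rho\le\varepsilon_a$ and

$$\lambda P\le\lambda R^2\le e^{-(1-1/a-o(1))L}=o(\varepsilon_a).$$

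If $a<1$, fix $t\in(a,1)$. By (3), any branch with $\mathcal E_\rho\le\varepsilon_a$ has $m_x>e^{t\Lambda}$ for at least a fraction $1-t-o(1)$ of tokens. Then

$$\lambda P\ge\frac{1-t-o(1)}{K}\,e^{(t/a-1-o(1))L}\to\infty.$$

Letting $a$ approach $1$ from both sides proves Corollary 6.

**Clamping.** In the linear tower with $r=0$, the clamp does not affect base tokens. A token of height $j\ge1$ stays in $Y_j$ at norm $Q^j$, so by (4) its direction moves at most $4/Q$ per loop. Hence $0\le\delta_x^2\le\varepsilon/2$ both with and without the clamp.

**Reset to the embedding scale.** Suppose $\delta_x<\rho$. Then $u_1,u_2\in C_{x+1}$, and $u_2$ is the first exit for the input $u_1$. Therefore

$$\delta_{x+1}\ge\|u_2-e_{x+2}\|\ge\sqrt2-\rho>1.$$

Pair each such $x$ with $x+1$. The pairs are disjoint, and each has average squared error at least $\frac12$. Every unpaired token has $\delta_x^2\ge\rho^2$, which proves Proposition 7(a).

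**Reset to a larger scale.** Take $b(u)=e_{x+1}-u$ on $C_x$. Then $H_1=e_{x+1}$, and $\|b\|\le2$ on every cap. By induction and (4), the direction moves at most $4/\Gamma$ per loop and stays in $C_{x+1}$. This proves Proposition 7(b).

**Two updates.** Let $p_x=(e_x+e_{x+1})/\sqrt2$, and let $p'_x$ be the direction of $e_x+p_x$. These $2n$ unit vectors are distinct. Define the two branches by

$$b_1(u)=p_x-u\ \text{ on }C_x,\qquad b_2(p_x)=2e_{x+1}-p_x,\qquad b_2(p'_x)=e_x-p_x .$$

The first loop sends $u\in C_x$ to $p_x$ and then to $2e_{x+1}$. Each later loop sends $2e_y$ to $e_y+p_y$ and back to $2e_y$. This proves Proposition 7(c).
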